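# A Full Nesterov–Todd Step Infeasible Interior-Point Method for Semidefinite Optimization with Randomized Centering

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider semidefinite optimization with matrices of order $n$ and $m$ linearly independent constraints. We assume that an optimal pair with zero duality gap exists and that a bound on its size is known. The infeasible method of Wang, Bai, Gao and Wang solves $O(n)$ Nesterov–Todd systems per digit of accuracy. We give a randomized method, with the same starting point, that solves $O(\log n)$ such systems per digit in expectation. Up to logarithmic factors, its expected total work per digit is $O(n^2m^{\omega-1}+n^4)$ exact real operations, where $\omega$ is any exponent of fast linear algebra. With the recently announced matrix multiplication exponent $9/4$, this improves the best operation count known to us for dense problems with $m=n^\beta$ and $14/9<\beta<2$. For block-diagonal data with blocks of order at most $p$, the expected work per digit is $O((np)^\omega)$, again up to logarithmic factors.

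**Keywords** Interior-point methods · Semidefinite optimization · Large-update method · Randomized algorithm · Polynomial complexity

**Mathematics Subject Classification** 90C22 · 90C51 · 68W20

## 1 Introduction

Interior-point methods (IPMs) are the standard tool for solving semidefinite optimization (SDO) problems to high accuracy [1]. Most of their time goes into forming and solving Newton systems, usually those of Nesterov and Todd (NT) [2]. Their complexity therefore depends on how many systems are needed and on how much work is done between them.

Feasible IPMs need $O(\sqrt n)$ systems per digit of accuracy, and a self-dual embedding supplies them with a starting point [1]. Infeasible IPMs work on the original data. Roos [3] introduced an infeasible IPM with full steps for linear optimization (LO), and Mansouri and Roos [4] carried it over to SDO. Wang et al. [5, Theorem 4.2] sharpened the analysis. They showed that, if an optimal pair with zero gap satisfies $X^*+S^*\preceq\zeta E$, then an $\varepsilon$-solution is found after at most

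$$20n\log\frac{\max\{n\zeta^2,\|r_p^0\|,\|R_d^0\|\}}{\varepsilon}\tag{1}$$

NT systems. Here $E$ is the identity matrix and $r_p^0,R_d^0$ are the initial residuals. Later simplifications of such methods, for instance [6], keep the factor of order $n$.

A second line of work bounds the total number of operations. Jiang et al. [7] and Huang et al. [8] update the Newton matrix instead of recomputing it. Song and Zhang reduced the iteration count to about $\sqrt m$ for $m\le n$ [9], and made the iterations cheaper by sampling [10]. For dense problems with $n^{3/2}<m<n^2$, the best bound known to us is

$$\min\{n^{1/2}m^{9/4},\;mn^{5/2}\}\tag{2}$$

from [10, Theorems 1.2 and 1.3]. It uses the matrix multiplication exponent $9/4$ announced in 2026, and omits logarithms and an arbitrarily small loss in the exponents.

For LO, Jiang, Kyng and Zöcklein [11] recently showed that one projection matrix suffices to reduce the barrier parameter by a constant factor. They recenter by a randomized mirror descent that samples the few large coordinates more often than the others. It is natural to ask for a counterpart in SDO. The difficulty is that large coordinates become large eigenvalues, whose eigenvectors move, so there is no fixed set of coordinates to favor.

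In this paper we give such a counterpart, under the assumption of [5]. The factor $20n$ in (1) is replaced by $O(\log n)$ in expectation. A count of NT systems means little unless the other work is also bounded, and we prove that the expected total work per digit is

$$O(n^2m^{\omega-1}+n^4)\tag{3}$$

up to logarithmic factors. If $m^{\omega-1}\ge n^2$, this is the usual cost of a single dense NT system. With exponent $9/4$ and $m=n^\beta$, the bound (3) is smaller than (2) by a power of $n$ whenever $14/9<\beta<2$. For smaller $m$ we do not improve on [10].

Our centering step estimates the NT direction from a few of its coefficients in a specially built frame. Every element of the frame has small spectral norm, so the sampling error is small in all directions at once, and no eigenvectors need to be tracked.

Several ingredients are borrowed. The perturbed problems come from [3, 4]. Recentering by randomized mirror descent in a fixed scaling is the idea of [11], where an LO form of Lemma 3.1 also appears. The proximity measure is the divergence used by Permenter [12]. Our update is a rational variant of the spectral hyperbolic-entropy update [13], with residuals sampled as in the randomized Kaczmarz method [14]. The frame combines the hierarchical bases of [15] with the randomized Hadamard transform of [16].

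Section 2 collects the matrix inequalities that we need. Section 3 describes the perturbed problems and the full NT-step. Section 4 presents the algorithm and proves the main result, Theorem 4.2. Section 5 concludes.

## 2 Preliminaries

We write $\mathbf S^n$ for the real symmetric matrices of order $n$, with $\langle A,B\rangle=\mathrm{Tr}(AB)$. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. Expectation is denoted by $\mathbb E$, and $\log$ is the natural logarithm. Throughout,

$$q:=\lceil 2\log n\rceil+10 .$$

We count exact real arithmetic operations, comparisons, scalar square roots and draws of uniform random integers. The number $\omega\in(2,3]$ is such that products, inverses and QR factorizations of order $k$ cost $O(k^\omega)$ operations. One may take $\omega=3$, or any smaller number that exceeds the exponent of matrix multiplication [17].

**Lemma 2.1** (Theorem 4.1 in [18]) *Let $F_i\in\mathbf S^n$ satisfy $\|\sum_iF_i^2\|_2\le v$, and let $\epsilon_i$ be independent uniform signs. Then, for $t>0$,*

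$$\Pr\Big(\big\|\sum\nolimits_i\epsilon_iF_i\big\|_2^2>t\Big)\le 2n\,e^{-t/(2v)} .$$

**Lemma 2.2** *Let $G_1,\dots,G_\ell$ be independent copies of a random matrix in $\mathbf S^n$ that takes finitely many values, and let $G$ be their mean. Then*

$$\mathbb E\|G-\mathbb EG\|_2^2\le\frac{8q}{\ell}\,\mathbb E\|G_1\|_2^2 .$$

*Proof* Integrating the smaller of $1$ and the bound of Lemma 2.1 gives, for fixed $F_i$,

$$\mathbb E\big\|\sum\nolimits_i\epsilon_iF_i\big\|_2^2\le2(1+\log 2n)\big\|\sum\nolimits_iF_i^2\big\|_2\le2q\sum\nolimits_i\|F_i\|_2^2 .$$

Let $G_i'$ be further independent copies. Jensen's inequality and the symmetry of $G_i-G_i'$ give

$$\ell^2\,\mathbb E\|G-\mathbb EG\|_2^2\le\mathbb E\big\|\sum\nolimits_i\epsilon_i(G_i-G_i')\big\|_2^2\le4\,\mathbb E\big\|\sum\nolimits_i\epsilon_iG_i\big\|_2^2 .$$

Now apply the first inequality conditionally on the $G_i$. □

**Lemma 2.3** *For a subspace $\mathcal V\subseteq\mathbf S^n$ with orthonormal basis $\{F_i\}$, put $\Sigma(\mathcal V):=\sum_iF_i^2$. This matrix does not depend on the basis, and $\mathcal V'\subseteq\mathcal V$ implies $\Sigma(\mathcal V')\preceq\Sigma(\mathcal V)$.*

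*Proof* If $O$ is orthogonal, then $\sum_j(\sum_iO_{ij}F_i)^2=\sum_iF_i^2$. For the second claim, extend an orthonormal basis of $\mathcal V'$ to one of $\mathcal V$. □

We use a rational substitute for the exponential, so that all matrix functions can be evaluated exactly. For $|x|\le q$, define

$$f(x):=\Big(\frac{2q+x}{2q-x}\Big)^q,\qquad g:=f+\frac1f,\qquad\psi(x):=\int_0^x\Big(f(z)-\frac1{f(z)}\Big)dz .$$

We have $f(-x)=1/f(x)$ and $(\log f)'=4q^2/(4q^2-x^2)\in[1,4/3]$. Hence $g$ is even and increases with $|x|$, and

$$|\log f(x)|\ge|x|,\qquad0\le\psi''\le\tfrac43g,\qquad|g'|\le\tfrac43g,\qquad\psi\ge\tfrac34(g-2).\tag{4}$$

The last inequality follows by integrating $g'=(\log f)'\psi'$. These functions act on symmetric matrices through their eigenvalues.

**Lemma 2.4** *Let $\Lambda,\Lambda'\in\mathbf S^n$ have spectral norm at most $q$. Put $\Delta:=\Lambda'-\Lambda$ and*

$$r:=\mathrm{Tr}\,\psi(\Lambda')-\mathrm{Tr}\,\psi(\Lambda)-\langle\psi'(\Lambda),\Delta\rangle .$$

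*Then $r\ge0$. If $\|\Delta\|_2\le1$, then also $r\le4\,\mathrm{Tr}\,g(\Lambda)\,\|\Delta\|_2^2$.*

*Proof* Let $(x_i,u_i)$ and $(x_j',v_j)$ be orthonormal eigenpairs of $\Lambda$ and $\Lambda'$. The numbers $c_{ij}:=(u_i^Tv_j)^2$ form a doubly stochastic matrix, so

$$r=\sum_{i,j}c_{ij}\big[\psi(x_j')-\psi(x_i)-\psi'(x_i)(x_j'-x_i)\big].$$

By (4), each bracket lies between $0$ and $\frac23(g(x_i)+g(x'_j))(x_j'-x_i)^2$. Moreover, $c_{ij}(x_j'-x_i)^2=(u_i^T\Delta v_j)^2$, and the sum of these numbers over either index is at most $\|\Delta\|_2^2$. Therefore

$$0\le r\le\tfrac23\big(\mathrm{Tr}\,g(\Lambda)+\mathrm{Tr}\,g(\Lambda')\big)\|\Delta\|_2^2 .$$

If $\|\Delta\|_2\le1$, the ordered eigenvalues of $\Lambda$ and $\Lambda'$ differ by at most $1$. Then (4) gives $\mathrm{Tr}\,g(\Lambda')\le e^{4/3}\,\mathrm{Tr}\,g(\Lambda)\le4\,\mathrm{Tr}\,g(\Lambda)$, and the claim follows. □

## 3 The Full NT-step

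### 3.1 The SDO Problems

We consider

$$\text{(SDOP)}\qquad\min\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$\text{(SDOD)}\qquad\max\Big\{b^Ty:\ \sum\nolimits_iy_iA_i+S=C,\ S\succeq0\Big\},$$

where $A_1,\dots,A_m$ are linearly independent.

The matrices $A_i$ and $C$ belong to the space $\mathbf S\subseteq\mathbf S^n$ of block-diagonal matrices with a fixed partition into blocks of order at most $p\le n$. The general problem has one block and $p=n$, while $p=1$ gives LO. Note that $m\le\dim\mathbf S\le np$.

As in [5], we assume that $\zeta>0$ is given and that some optimal solution satisfies

$$\mathrm{Tr}(X^*S^*)=0,\qquad X^*+S^*\preceq\zeta E.\tag{5}$$

An *$\varepsilon$-solution* is a triple $(X,y,S)$ with $X,S\succeq0$ for which $\mathrm{Tr}(XS)$ and the norms of the primal and dual residuals are at most $\varepsilon$.

### 3.2 The Perturbed Problems

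The starting point $(\zeta E,0,\zeta E)$ has residuals $(r_p^0)_i=b_i-\zeta\,\mathrm{Tr}A_i$ and $R_d^0=C-\zeta E$. We call a pair of symmetric matrices *$\nu$-admissible* if, for some $y$,

$$b_i-\langle A_i,X\rangle=\nu(r_p^0)_i\quad(i=1,\dots,m),\qquad C-\sum\nolimits_iy_iA_i-S=\nu R_d^0.\tag{6}$$

No definiteness is required. Any two $\nu$-admissible pairs satisfy

$$\langle X-X',S-S'\rangle=0.\tag{7}$$

For $0<\nu\le1$, the pair

$$X_\nu:=(1-\nu)X^*+\nu\zeta E,\qquad S_\nu:=(1-\nu)S^*+\nu\zeta E\tag{8}$$

is $\nu$-admissible and positive definite. Hence the perturbed problems with constraints (6) have a central path [1, 4]. We always take $\mu:=\nu\zeta^2$. The *$\nu$-center* is the unique positive definite $\nu$-admissible pair with $XS=\mu E$. Both of its matrices lie in $\mathbf S$.

### 3.3 The Search Direction and the Proximity Measure

Fix $\nu\in(0,1]$ and a nonsingular block-diagonal matrix $D$. We scale a pair $(X,S)$ to

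$$\Big(\frac{D^{-1}XD^{-T}}{\sqrt\mu},\ \frac{D^TSD}{\sqrt\mu}\Big).$$

The scaled $\nu$-center has the form $(\hat U,\hat U^{-1})$. Let $\mathcal L^\perp$ be the span of the matrices $\bar A_i:=D^TA_iD$, and let $\mathcal L$ be its orthogonal complement in $\mathbf S$. The scaled $\nu$-admissible pairs in $\mathbf S\times\mathbf S$ form the set $(\hat U+\mathcal L)\times(\hat U^{-1}+\mathcal L^\perp)$.

For positive definite $U\in\mathbf S$, put

$$h(U):=\langle U,\hat U^{-1}\rangle+\langle U^{-1},\hat U\rangle-2n=-\langle U-\hat U,\,U^{-1}-\hat U^{-1}\rangle .$$

This is the sum of $\lambda+1/\lambda-2$ over the eigenvalues $\lambda$ of $U\hat U^{-1}$, so $h\ge0$. The function $h$ is convex, because matrix inversion is operator convex. Our proximity measure is

$$\Phi(D,\nu):=h(E)=\mathrm{Tr}(\hat U+\hat U^{-1})-2n .$$

It is used only in the analysis. Replacing $D$ by $DP$ changes $\hat U$ into $P^{-1}\hat UP^{-T}$. Consequently,

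$$\Phi(DP,\nu)=h(PP^T).\tag{9}$$

With $\Pi$ denoting orthogonal projection, define

$$D_X(U):=\Pi_{\mathcal L^\perp}(\hat U-U)+\Pi_{\mathcal L}(U^{-1}-\hat U^{-1}).\tag{10}$$

This is the unique element of $\mathbf S$ for which the scaled pair $(U+D_X(U),\,U^{-1}-D_X(U))$ is $\nu$-admissible.

In particular, $D_X(E)$ and $-D_X(E)$ are the scaled NT directions at the pair $(\sqrt\mu\,DD^T,\sqrt\mu\,(DD^T)^{-1})$, whose product is already $\mu E$. The full NT-step from this pair leads to

$$X^+=\sqrt\mu\,D(E+D_X(E))D^T,\qquad S^+=\sqrt\mu\,D^{-T}(E-D_X(E))D^{-1}.\tag{11}$$

Substituting (11) into (6) and eliminating $D_X(E)$ gives a linear system for the dual vector $y^+$, with matrix $(\langle\bar A_i,\bar A_j\rangle)_{i,j}$. We call it the *NT system* for $(D,\nu)$. It involves only the data.

Computing the $\bar A_i$ costs $O(mnp^{\omega-1})$ operations, and forming and inverting their Gram matrix costs $O(npm^{\omega-1})$. Thus $D_X(E)$ and $y^+$ are obtained in

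$$O\big(np(m+n)^{\omega-1}\big)\tag{12}$$

operations.

**Lemma 3.1** *Let $Z:=U-U^{-1}$ and $\hat Z:=\hat U-\hat U^{-1}$. Then*

$$\langle Z-\hat Z,D_X(U)\rangle=-h(U)-\|D_X(U)\|^2 .$$

*Proof* Expand $\langle U-\hat U+D_X(U),\ U^{-1}-\hat U^{-1}-D_X(U)\rangle=0$. □

**Lemma 3.2** *If $\Phi(D,\nu)\le1/17$, then $\|D_X(E)\|\le1/2$. Whenever $\|D_X(E)\|\le1/2$, the pair (11) is positive definite and $\nu$-admissible, and $\mathrm{Tr}(X^+S^+)\le n\mu$.*

*Proof* Lemma 3.1 with $U=E$ gives $\|D_X(E)\|\le\|\hat Z\|$. For the eigenvalues $u_i$ of $\hat U$, put $x_i:=u_i+1/u_i-2\ge0$. Then

$$\|\hat Z\|^2=\sum\nolimits_ix_i(x_i+4)\le\Phi(\Phi+4)\le\tfrac{69}{289}<\tfrac14 .$$

The second claim follows from (11), since $\mathrm{Tr}(X^+S^+)=\mu(n-\|D_X(E)\|^2)$. □

### 3.4 Updating the Barrier Parameter

**Lemma 3.3** *If $\|D_X(E)\|\le1/2$ for $(D,\nu)$, then $\Phi(D,\nu/2)\le6n$.*

*Proof* By (5), the pair (8) satisfies $X_\nu\succeq X^*$, $S_\nu\succeq S^*$ and

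$$\langle X_\nu,S_\nu\rangle=n\nu^2\zeta^2+\nu(1-\nu)\zeta\,\mathrm{Tr}(X^*+S^*)\le n\mu .$$

Applying (7) to the pairs (8) and (11), we get

$$\langle X^+,S^*\rangle+\langle X^*,S^+\rangle\le\langle X^+,S_\nu\rangle+\langle X_\nu,S^+\rangle=\langle X^+,S^+\rangle+\langle X_\nu,S_\nu\rangle\le2n\mu .$$

Put $X':=\frac12(X^++X^*)$ and $S':=\frac12(S^++S^*)$. This pair is $\nu/2$-admissible, and $\langle X',S'\rangle\le\frac34n\mu$. By (11),

$$X'\succeq\tfrac14\sqrt\mu\,DD^T,\qquad S'\succeq\tfrac14\sqrt\mu\,(DD^T)^{-1}.$$

Let $(\hat X,\hat S)$ be the $\nu/2$-center. Using (7) again,

$$\frac{\mu}{4\sqrt2}\big(\Phi(D,\nu/2)+2n\big)\le\langle\hat X,S'\rangle+\langle X',\hat S\rangle=\frac{n\mu}2+\langle X',S'\rangle\le\frac54n\mu .$$

Hence $\Phi(D,\nu/2)\le(5\sqrt2-2)n\le6n$. □

## 4 Full NT-step Infeasible IPM with Randomized Centering

By Lemmas 3.2 and 3.3, it suffices to reduce $\Phi$ from $6n$ to $1/17$ after each halving of $\nu$. We construct a centering phase that halves $\Phi$ in expectation.

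### 4.1 A Frame with Small Spectral Norms

An *adapted frame* is a finite family $\{Q_a\}$ in which each member lies in $\mathcal L$ or in $\mathcal L^\perp$, and which satisfies

$$\sum\nolimits_a\langle Q_a,Y\rangle Q_a=Y\qquad\text{for all }Y\in\mathbf S.\tag{13}$$

It comes with sampling probabilities $\pi_a>0$ that sum to one. We call it *flat* if

$$\|Q_a\|_2^2\le8pq^2\pi_a\qquad\text{for all }a.\tag{14}$$

**Lemma 4.1** *Given $\bar A_1,\dots,\bar A_m$, one can construct in $O(np(m+n)^{\omega-1}q)$ operations an adapted frame that is flat with probability at least $1-1/(4q)$. An index can then be drawn from $\pi$ in $O(1)$ operations.*

*Proof* We build an orthonormal basis along a binary tree and then randomize it.

*Step 1: the tree.* The standard orthonormal basis of $\mathbf S$ consists of the matrices $e_ie_i^T$ and $(e_ie_l^T+e_le_i^T)/\sqrt2$, where $i<l$ lie in one block. Divide it into $p$ classes according to $i+l\bmod p$, taking $l=i$ for the diagonal elements. A block has at most $p$ consecutive indices, so each index occurs in at most one element of a class. Hence a class has at most $n$ elements, and the sum of their squares is at most $E$ in the semidefinite order.

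Put $s:=\lceil m/n\rceil\le p$. Let $d$ be the power of two with $2sn\le d<4sn$, and let $J\ge0$ be minimal with $2^Js\ge p$. Then

$$2m\le d<4(m+n),\qquad2^Js<2p,\qquad J+2\le q .$$

Distribute the classes over the leaves of a complete binary tree of height $J$, with at most $s$ classes per leaf. For a node $v$ of height $j$, let $\mathbf S_v$ be the span of the classes below it. Then

$$\dim\mathbf S_v\le2^jd,\qquad\Sigma(\mathbf S_v)\preceq2^js\,E.\tag{15}$$

*Step 2: an orthonormal basis.* Process the nodes from the leaves upward. Node $v$ receives an orthonormal list $F_1,\dots,F_k\in\mathbf S_v$ with $k\le d$, and a $k\times m$ matrix $Y$, such that

$$\Pi_{\mathbf S_v}\bar A_i=\sum\nolimits_lY_{li}F_l,\qquad i=1,\dots,m.\tag{16}$$

A leaf receives its standard basis elements and the corresponding coordinates of the $\bar A_i$. Any other node receives the concatenation of what its two children pass up.

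If $k\le m$, the node passes up everything and retains an empty list. Otherwise, a QR factorization gives an orthogonal matrix $O$ of order $k$ such that $O^TY$ vanishes below row $m$. Put $F_l':=\sum_rO_{rl}F_r$. The node passes up $F'_1,\dots,F'_m$ with the first $m$ rows of $O^TY$, and retains $F'_{m+1},\dots,F'_k$. This preserves (16). The retained matrices are orthogonal to every $\bar A_i$, so they lie in $\mathcal L$.

The list passed up by the root has at most $m$ elements, and its span contains all $\bar A_i$. It is therefore an orthonormal basis of $\mathcal L^\perp$. We have applied only orthogonal changes of basis, so this list and the retained lists together form an orthonormal basis of $\mathbf S$.

*Step 3: randomization.* Pad each of these $2^{J+1}$ lists with zeros to length $d$. Let $H$ be the Hadamard matrix of order $d$, with entries $\pm1$. Draw independent uniform signs $\epsilon_l$, and replace each padded list $F_1,\dots,F_d$ by

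$$Q_a:=\frac1{\sqrt d}\sum_{l=1}^dH_{al}\,\epsilon_lF_l,\qquad a=1,\dots,d .$$

This transformation is orthogonal, so the new lists together form an adapted frame.

Arrange the lists in $J+2$ layers: one for the retained lists of each height, and one for the basis of $\mathcal L^\perp$, to which we assign height $J$. To sample an index, choose a layer uniformly and then a member of that layer uniformly. A member of height $j$ has

$$\pi_a=\frac{2^j}{(J+2)\,2^Jd}.$$

By Lemma 2.3 and (15), Lemma 2.1 applies to $Q_a$ with

$$v=\frac{2^js}{d}=2^Js\,(J+2)\,\pi_a\le2pq\,\pi_a .$$

Thus a given member violates (14) with probability at most $2ne^{-2q}$. There are $2^{J+1}d\le16np$ members. The frame fails to be flat with probability at most $32n^3e^{-2q}\le32e^{-20}/n$. This is less than $1/(4q)$, because $q\le11n$.

*Step 4: the cost.* By (15), the work at a node of height $j$ consists of one QR factorization and $O(2^j)$ matrix products, all of order at most $d$. Each layer therefore costs $O(2^Jd^\omega)=O(np\,d^{\omega-1})$ operations. There are at most $q$ layers. □

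### 4.2 Sampling the Search Direction

Once $D_X(E)$ is known, each coefficient of $D_X(U)$ in an adapted frame is a single inner product. Indeed, (10) gives

$$\langle Q_a,D_X(U)\rangle=\begin{cases}\langle Q_a,\ D_X(E)+E-U\rangle,&Q_a\in\mathcal L^\perp,\\[2pt]\langle Q_a,\ D_X(E)+U^{-1}-E\rangle,&Q_a\in\mathcal L.\end{cases}\tag{17}$$

Put $\ell:=64pq^3$. We draw $a_1,\dots,a_\ell$ independently from $\pi$ and form

$$G(U):=\frac1\ell\sum_{k=1}^{\ell}\frac{\langle Q_{a_k},D_X(U)\rangle}{\pi_{a_k}}\,Q_{a_k}.\tag{18}$$

By (17), this costs $O(np^2q^3)$ operations, whatever the value of $m$.

**Lemma 4.2** *If the frame is flat, then $\mathbb E\,G(U)=D_X(U)$ and $\mathbb E\|G(U)\|_2^2\le4\|D_X(U)\|^2$.*

*Proof* The first claim follows from (13). By (13) and (14), the expected squared spectral norm of one summand in (18) is

$$\sum_a\langle Q_a,D_X(U)\rangle^2\,\frac{\|Q_a\|_2^2}{\pi_a}\le8pq^2\|D_X(U)\|^2 .$$

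Lemma 2.2 now gives $\mathbb E\|G(U)-D_X(U)\|_2^2\le\|D_X(U)\|^2$. Since $\|D_X(U)\|_2\le\|D_X(U)\|$, the second claim follows. □

### 4.3 The Generic Algorithm

We use the parameters

$$\rho:=120nq,\qquad\gamma:=\frac1{16\rho},\qquad T:=32\rho q .$$

Concavity of the logarithm gives $\log q\le\log10+(q-10)/10$. Hence $q-\log q\ge7.6+\log n$, and so

$$\log\rho\le q-1.\tag{19}$$

The centering phase is shown in Fig. 1 and the complete method in Fig. 2.

> **Input:** $D$, $\nu$ and $D_X(E)$.
>
> 1. Construct the frame of Lemma 4.1. Set $\Lambda_0:=0$ and $U_0:=E$.
> 2. For $t=0,\dots,T-1$:
>    - set $\Delta_t:=\gamma\,G(U_t)$, using fresh samples;
>    - if $\|\Delta_t\|_2\ge1$, abort and return $D$;
>    - set $\Lambda_{t+1}:=\Lambda_t+\Delta_t$ and $U_{t+1}:=f(\Lambda_{t+1})$;
>    - if $\mathrm{Tr}(U_{t+1}+U_{t+1}^{-1})>\rho$, abort and return $D$.
> 3. Compute the Cholesky factorization $\frac1T\sum_{t=0}^{T-1}U_t=PP^T$ and return $DP$.

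**Fig. 1** The centering phase

> **Input:** $\varepsilon>0$ and $\zeta>0$.
>
> Set $(X,y,S):=(\zeta E,0,\zeta E)$, $D:=E$ and $\nu:=1$.
>
> While $\nu\max\{n\zeta^2,\|r_p^0\|,\|R_d^0\|\}>\varepsilon$:
>
> 1. Set $\nu:=\nu/2$ and $D^0:=D$.
> 2. Set $D:=D^0$ and $k:=0$.
> 3. Solve the NT system for $(D,\nu)$. If $\|D_X(E)\|\le1/2$, go to 6.
> 4. If $k=q$, go to 2.
> 5. Replace $D$ by the output of Fig. 1, set $k:=k+1$, and go to 3.
> 6. Take the full NT-step (11): $(X,y,S):=(X^+,y^+,S^+)$.

**Fig. 2** Full NT-step infeasible IPM with randomized centering

The centering phase is well defined. Suppose that $\|\Lambda_t\|_2\le q$ and $\mathrm{Tr}\,g(\Lambda_t)\le\rho$, as holds for $t=0$. Then (4) and (19) give $\|\Lambda_t\|_2\le\log\rho\le q-1$. Hence $\|\Lambda_{t+1}\|_2\le q$ whenever $\Lambda_{t+1}$ is formed.

### 4.4 Analysis of the Algorithm

#### 4.4.1 Effect of a Centering Phase

**Theorem 4.1** *Suppose that $\Phi(D,\nu)\le24n$, and let $D^+$ be the output of Fig. 1. Conditionally on any flat frame,*

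$$\mathbb E\,\Phi(D^+,\nu)\le\tfrac12\Phi(D,\nu).$$

*Proof* Write $\Phi:=\Phi(D,\nu)$. We have $\mathrm{Tr}(\hat U+\hat U^{-1})\le26n$. Thus every eigenvalue $u$ of $\hat U$ satisfies $|\log u|\le\log(26n)\le q-2$, and

$$|\langle\hat Z,Y\rangle|\le26n\|Y\|_2\qquad\text{for all }Y\in\mathbf S^n.\tag{20}$$

By (4), there is a symmetric $\hat\Lambda$ with $f(\hat\Lambda)=\hat U$, whose eigenvalue corresponding to $u$ has modulus at most $|\log u|$. Note that $\psi'(\hat\Lambda)=\hat Z$. For $\|\Lambda\|_2\le q$, define

$$B(\Lambda):=\mathrm{Tr}\,\psi(\Lambda)-\mathrm{Tr}\,\psi(\hat\Lambda)-\langle\hat Z,\Lambda-\hat\Lambda\rangle .$$

By Lemma 2.4, $B\ge0$. We need three further estimates.

First, for $x>0$ we have $x\coth(x/2)=x+2x/(e^x-1)\le x+2$. Equivalently, $2x\sinh x\le(x+2)(2\cosh x-2)$. Summing over $x=|\log u|$ gives

$$B(0)\le\langle\hat Z,\hat\Lambda\rangle\le q\,\Phi.\tag{21}$$

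Second, suppose that $\mathrm{Tr}\,g(\Lambda)>\rho$. Then (4) and (20) give

$$B(\Lambda)=B(0)+\mathrm{Tr}\,\psi(\Lambda)-\langle\hat Z,\Lambda\rangle\ge\tfrac34(\rho-2n)-26nq\ge\tfrac12\rho.\tag{22}$$

Third, put $Z_t:=U_t-U_t^{-1}=\psi'(\Lambda_t)$ and

$$\alpha_t:=\langle Z_t-\hat Z,\Delta_t\rangle+4\rho\|\Delta_t\|_2^2 .$$

Whenever $\Delta_t$ is drawn, we have $\mathrm{Tr}\,g(\Lambda_t)\le\rho$. So Lemma 2.4 gives

$$B(\Lambda_{t+1})\le B(\Lambda_t)+\alpha_t\qquad\text{if }\|\Delta_t\|_2<1.\tag{23}$$

Let $\sigma\le T$ be the number of increments $\Delta_t$ that are drawn, and define

$$M:=B(0)+\sum_{t<\sigma}\big(\alpha_t+\gamma h(U_t)\big).$$

The event $t<\sigma$ and the matrix $U_t$ are determined before $\Delta_t$ is drawn. By Lemmas 3.1 and 4.2, the conditional expectation of the $t$-th summand is at most

$$(-\gamma+16\rho\gamma^2)\,\|D_X(U_t)\|^2=0 .$$

Therefore $\mathbb EM\le B(0)\le q\Phi$. It remains to show that $M\ge2q\,\Phi(D^+,\nu)$ for every outcome.

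Suppose that the phase is not aborted. Then (23), the convexity of $h$ and (9) give

$$M\ge B(\Lambda_T)+\gamma\sum_{t<T}h(U_t)\ge\gamma T\,h(PP^T)=2q\,\Phi(D^+,\nu).$$

If the phase is aborted by the trace test, then $M\ge B(\Lambda_\sigma)\ge\rho/2$, by (23) and (22).

If it is aborted because $\|\Delta_t\|_2\ge1$ for $t=\sigma-1$, then $M\ge B(\Lambda_t)+\alpha_t\ge\alpha_t$. By (20) and $\mathrm{Tr}\,g(\Lambda_t)\le\rho$,

$$\alpha_t\ge-(\rho+26n)\|\Delta_t\|_2+4\rho\|\Delta_t\|_2^2\ge2\rho .$$

In both aborted cases $D^+=D$, and $M\ge\rho/2=60nq\ge2q\Phi$. This proves the theorem. □

#### 4.4.2 Iteration Bound

A *main iteration* is one pass through the while loop of Fig. 2. An *attempt* starts at step 2. It succeeds if it reaches step 6, and fails if it returns to step 2. It contains at most $q+1$ NT systems and at most $q$ centering phases.

**Lemma 4.3** *Conditionally on the past, every attempt succeeds with probability at least $1/2$.*

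*Proof* The inequality $\|D_X(E)\|\le1/2$ holds at the end of every main iteration. It also holds for $(D,\nu)=(E,1)$, where $D_X(E)=0$. By Lemma 3.3, every attempt starts with proximity at most $6n$.

Let $\Phi_k$ be the proximity after $k$ centering phases, and consider $Y_k:=2^k\Phi_k$ for $k=0,\dots,q$. Freeze this sequence at its current value as soon as the attempt succeeds, the current value exceeds $24n$, or a frame that is not flat is drawn. By Theorem 4.1, $\mathbb EY_q\le Y_0\le6n$. Markov's inequality gives $\Pr(Y_q>24n)\le1/4$. By Lemma 4.1, the probability that the attempt draws a frame that is not flat is at most $1/4$.

Outside these two events, either the attempt succeeds early, or

$$\Phi_q\le24n\,2^{-q}\le\tfrac{24}{1024}<\tfrac1{17}.$$

In the latter case it succeeds at $k=q$, by Lemma 3.2. □

We can now state the main result.

**Theorem 4.2** *Let $A_1,\dots,A_m$ be linearly independent, and let $A_i$ and $C$ be block diagonal with common blocks of order at most $p$, where $p=n$ is allowed. Suppose that (SDOP) and (SDOD) have an optimal solution with $\mathrm{Tr}(X^*S^*)=0$ and $X^*+S^*\preceq\zeta E$. Let $0<\varepsilon<\max\{n\zeta^2,\|r_p^0\|,\|R_d^0\|\}$, and put*

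$$K:=\Big\lceil\log_2\frac{\max\{n\zeta^2,\|r_p^0\|,\|R_d^0\|\}}{\varepsilon}\Big\rceil .$$

*With probability one, the algorithm in Fig. 2 terminates with an $\varepsilon$-solution. The expected number of NT systems is at most*

$$(4\log n+24)\,K,$$

*and the expected total number of operations, in the model of Sect. 2, is*

$$O\Big(\big(np(m+n)^{\omega-1}\log^2(2n)+n^2p^2\log^6(2n)\big)K\Big).\tag{24}$$

*In particular, general dense problems require $O\big((n^2m^{\omega-1}+n^4)\log^6(2n)\,K\big)$ operations in expectation.*

*Proof* There are $K$ main iterations. By Lemma 4.3, each ends with probability one, after at most two attempts on average. So the expected number of NT systems is at most $2(q+1)K\le(4\log n+24)K$.

By Lemma 3.2, the output is positive definite and $\nu$-admissible for $\nu=2^{-K}$, with $\mathrm{Tr}(XS)\le\nu n\zeta^2$. It is therefore an $\varepsilon$-solution.

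Consider one pass through step 2 of Fig. 1. The estimate (18) costs $O(np^2q^3)$ operations. The condition $\|\Delta_t\|_2<1$ is tested by Cholesky factorization of $E\pm\Delta_t$. The matrices $U_{t+1}$ and $U_{t+1}^{-1}$ need two inversions and at most $q$ products. Each of these block-diagonal operations costs $O(np^2)$.

Since $T=O(nq^2)$, steps 2 and 3 of Fig. 1 cost $O(n^2p^2q^5)$ operations in total. Add the cost of the frame from Lemma 4.1 and the cost (12) of the NT system. Multiplying by $2(q+1)K$ gives (24).

The last assertion follows by taking $p=n$ and using $n^{\omega+1}\le n^4$. □

*Remark 4.1* By Lemma 4.3 and Hoeffding's inequality, $\lceil4K+8\log(1/\delta)\rceil$ attempts suffice with probability at least $1-\delta$. Randomness affects only the running time, since the output is always checked in step 3. Under (5), a given main iteration has $j$ failed attempts with probability at most $2^{-j}$. Repeated failure is thus evidence that $\zeta$ is too small or that no optimal pair with zero gap exists.

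*Remark 4.2* Let $p=n$ and $m=\Theta(n^\beta)$. If $\omega$ tends to $9/4$, the value used in [10], the exponents of $n$ compare as follows.

| $\beta$ | $14/9$ | $1.6$ | $1.7$ | $1.8$ | $1.9$ | $2$ |
|---|---|---|---|---|---|---|
| Song and Zhang [10] | 4 | 4.1 | 4.2 | 4.3 | 4.4 | 4.5 |
| Theorem 4.2 | 4 | 4 | 4.125 | 4.25 | 4.375 | 4.5 |

The table concerns only the dependence on $m$ and $n$. The method of [10] assumes a strictly feasible dual problem and returns a dual feasible point, whereas we use assumption (5) and the accuracy criterion of [5]. Theorem 4.2 itself does not depend on the value $9/4$.

*Remark 4.3* Since $m\le np$, the bound (24) is $O((np)^\omega\log^6(2n)\,K)$. For $p=1$ this is the matrix multiplication time obtained for LO in [11]. For $p=n$ it removes the term $n^{9/2}$ from the bound $n^{2\omega}+n^{9/2}$ of [8]. That term dominates only if $\omega<9/4$.

## 5 Conclusions

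Under the assumption of [5], we have shown that a randomized full NT-step infeasible IPM can halve the gap and the residuals with $O(\log n)$ NT systems in expectation. For dense problems with $m^{\omega-1}\ge n^2$, the expected work for one such halving is within logarithmic factors of the usual cost of one NT system. The main new tools are the frame of Lemma 4.1 and the contraction estimate of Theorem 4.1.

Our constants are large and the analysis assumes exact arithmetic, so we make no claim about practical speed. Two questions remain open. The first is whether the term $n^4$ in (3) can be lowered when there are few constraints. The second is whether the same bound can be reached deterministically.

## References

1. De Klerk, E.: *Aspects of Semidefinite Programming*. Kluwer, Dordrecht (2002)
2. Nesterov, Y.E., Todd, M.J.: Primal-dual interior-point methods for self-scaled cones. SIAM J. Optim. **8**(2), 324–364 (1998)
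3. Roos, C.: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. SIAM J. Optim. **16**(4), 1110–1136 (2006)
4. Mansouri, H., Roos, C.: A new full-Newton step $O(n)$ infeasible interior-point algorithm for semidefinite optimization. Numer. Algorithms **52**(2), 225–255 (2009)
5. Wang, G.Q., Bai, Y.Q., Gao, X.Y., Wang, D.Z.: Improved complexity analysis of full Nesterov–Todd step interior-point methods for semidefinite optimization. J. Optim. Theory Appl. **165**, 588–604 (2015)
6. Roos, C.: An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization. SIAM J. Optim. **25**(1), 102–114 (2015)
7. Jiang, H., Kathuria, T., Lee, Y.T., Padmanabhan, S., Song, Z.: A faster interior point method for semidefinite programming. In: Proc. FOCS (2020)
8. Huang, B., Jiang, S., Song, Z., Tao, R., Zhang, R.: Solving SDP faster: a robust IPM framework and efficient implementation. In: Proc. FOCS (2022)
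9. Song, Z., Zhang, R.: A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026)
10. Song, Z., Zhang, R.: Semidefinite programming faster than $n^{3.5}$. arXiv:2612.33657 (2026)
11. Jiang, S., Kyng, R., Zöcklein, G.: Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026)
12. Permenter, F.: A geodesic interior-point method for linear optimization over symmetric cones. arXiv:2008.08047 (2020)
13. Ghai, U., Hazan, E., Singer, Y.: Exponentiated gradient meets gradient descent. In: Proc. ALT (2020)
14. Strohmer, T., Vershynin, R.: A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl. **15**, 262–278 (2009)
15. Alpert, B., Beylkin, G., Coifman, R., Rokhlin, V.: Wavelet-like bases for the fast solution of second-kind integral equations. SIAM J. Sci. Comput. **14**(1), 159–184 (1993)
16. Ailon, N., Chazelle, B.: The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. SIAM J. Comput. **39**(1), 302–322 (2009)
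17. Demmel, J., Dumitriu, I., Holtz, O.: Fast linear algebra is stable. Numer. Math. **108**, 59–91 (2007)
18. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
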